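# Sketching Every Subtable via Random Corner Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Comparing two regions of a large table entry by entry is slow, and mining algorithms make many such comparisons. The main theorem of Cormode, Indyk, Koudas and Muthukrishnan (ICDE 2002) states that, after nearly linear preprocessing, any subtable can be sketched in time independent of its size, and that the sketches give L_p distances within a factor 4 + ε. Their argument adds up four overlapping sketches and relies on the behaviour of a stable distribution near its median.

We give a short proof that needs neither step. A window of random size, placed in a random corner of a subtable, contains every cell with the same probability, so two moments of a single estimator suffice. For each fixed p in (0, 2], with unit-cost real arithmetic, we obtain the same time bounds and the better factor 1 ± ε, with probability 1 − δ for any given pair of subtables of equal dimensions. This includes p < 1, where the original construction guarantees only 4^{1/p} in place of 4.

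## 1. Introduction

Measurements indexed by place and time, such as call volumes or router traffic, form very large tables. To cluster such data one repeatedly asks how far one rectangular region is from another. Cormode, Indyk, Koudas and Muthukrishnan [3] proposed answering from short summaries called sketches.

Their analysis culminates in the following statement [3, Theorem 6]. Let 0 < p ≤ 2, let the table have N = n × n entries, and let k = O(log(1/δ)/ε²). One can compute O(log² N) sets of sketches in time O(kN log³ N). After that, a sketch of any subtable is available in time O(k), and it gives a 4 + ε approximation of L_p distances with probability 1 − δ. A proof has to answer two questions.

First, *how can a few precomputed sizes serve subtables of every size?* In [3] a subtable is covered by four overlapping rectangles, whose sketches come from four independent families and are added together. Some cells are then counted once and others four times. We sample one rectangle instead, in a way that treats all cells alike.

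Second, *how is the distance recovered from the sketches?* In [3] it is a rescaled median of stable variables. The bound on k then needs a lower bound on the probability that such a variable falls just above, or just below, its median. For general p that step is not given in [3]. We use an unbiased estimator, which can be averaged over the sampled rectangles and requires only that a certain moment be finite.

The paper makes the following contributions. Throughout, p is fixed and real arithmetic has unit cost.

1. We prove the main theorem of [3], with the factor improved to 1 ± ε, by one argument for all 0 < p ≤ 2 (Section 3). It consists of a count, a second-moment bound and a convolution. There are no compound sketches and no densities.

2. We give a short proof of the median guarantee for a single pair of vectors, [3, Theorems 1 and 2] (Section 4). Our main proof does not use it.

3. We show that the compound sketch of [3] achieves the stated factor for p ≥ 1 but not for p < 1 (Section 4). A proof for the whole range therefore has to change the sketch, as ours does.

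## 2. Related Work

Sketching with stable distributions is due to Indyk [4]. Computing the sketches of all windows by convolution comes from Indyk, Koudas and Muthukrishnan [5], who treated time series under L_2. Its extension to tables with power-of-two canonical sizes is in [3]. We keep these ideas.

Our estimator is Li's geometric mean [9], taken with three factors. Li introduced it in part because the median is harder to analyse. With a constant number of factors it has been used as a building block in streaming algorithms, for example in [6]. Kane, Nelson and Woodruff [7] give another alternative to the median, which works in two stages. Taking a median of averages is the standard device of Alon, Matias and Szegedy [1]. Positivity of symmetric stable densities, which appears only in Section 4, is classical [10, 11], and we claim no novelty for it.

Changing the estimator does not by itself remove the error due to overlaps. One can avoid overlaps by cutting a subtable into disjoint power-of-two rectangles, as is done for strings in [8]. That may take Θ(log² n) pieces, and so loses the O(k) time bound. The ingredient we add is the random corner window, which we have not found in earlier work. We also know of no earlier proof of [3, Theorem 6] for p < 1.

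## 3. Sketches: Definition and Computation

### 3.1. Preliminaries

Fix p in (0, 2]. Constants in O(·) may depend on p. Let 0 < ε < 1, 0 < δ ≤ 1/2 and n ≥ 2. For matrices of equal dimensions, write

$$R\cdot A=\sum_{i,j}R_{ij}A_{ij},\qquad \|A\|_p=\Big(\sum_{i,j}|A_{ij}|^p\Big)^{1/p}.$$

We count real arithmetic, elementary functions and uniform random draws at unit cost.

**Stable variables.** Let ξ be the standard symmetric p-stable variable, defined by $\mathbb E e^{it\xi}=e^{-|t|^p}$. It exists for every p in (0, 2] and can be sampled in O(1) operations [2, 11]. Call a matrix *stable* if its entries are independent copies of ξ. Multiplying characteristic functions shows that, for a stable R and a fixed A,

$$R\cdot A\ \text{ is distributed as }\ \|A\|_p\,\xi. \tag{1}$$

For 0 < q < p, rescaling t gives $|x|^q=c_q\int_0^\infty(1-\cos tx)\,t^{-1-q}\,dt$ for all real x, with a constant $0<c_q<\infty$. By Tonelli's theorem,

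$$\mathbb E|\xi|^q=c_q\int_0^\infty(1-e^{-t^p})\,t^{-1-q}\,dt.$$

This is positive, and it is finite because $1-e^{-t^p}\le\min(t^p,1)$. So we have two positive finite constants depending only on p:

$$\mu=\big(\mathbb E|\xi|^{p/3}\big)^3,\qquad \nu=\big(\mathbb E|\xi|^{2p/3}\big)^3.$$

Closed forms for these moments are in [9].

**Medians.** Let V₁, …, V_m be independent, and suppose that Pr[Vᵢ < L] and Pr[Vᵢ > U] are both at most 1/2 − γ for every i, where γ > 0. If the median is outside [L, U], then at least half of the Vᵢ are outside on the same side. Hoeffding's inequality therefore gives

$$\Pr\big[\operatorname{median}(V_1,\dots,V_m)\notin[L,U]\big]\le 2e^{-2\gamma^2m}. \tag{2}$$

### 3.2. Sketch Definition

The *canonical size* of a c × d matrix is a × b, where a and b are the powers of two with c ≤ a < 2c and d ≤ b < 2d.

**Definition 1** *A* probe *for the canonical size a × b consists of a height u in {1, …, a}, a width v in {1, …, b} and one of the four corners, chosen uniformly and independently, together with three independent stable u × v matrices R₁, R₂, R₃.*

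*Let X be a c × d matrix of this canonical size. If u ≤ c and v ≤ d, the* window *W is the u × v block of cells in the chosen corner, and the probe returns the three numbers R_h · X_W, where X_W is the restriction of X to W. Otherwise W is empty and the probe returns three zeros.*

**The window is unbiased.** A central cell can be reached from either side, while a cell on the boundary is easy to reach from one side and hard from the other. These effects balance exactly.

**Theorem 2** *Every cell of a c × d matrix lies in W with the same probability*

$$\rho=\frac{c+1}{2a}\cdot\frac{d+1}{2b}>\frac1{16}.$$

**Proof:** There are 2a equally likely ways to choose u and one of top or bottom. The window fits vertically and reaches row i from the top when i ≤ u ≤ c, which allows c − i + 1 values of u. It does so from the bottom when c − i + 1 ≤ u ≤ c, which allows i values. The total is c + 1, whatever i is. Columns behave in the same way, independently. Finally, a < 2c and b < 2d. □

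**The estimate from one probe.** Let X and Y be fixed c × d matrices, and put ℓ = ‖X − Y‖_p. Apply the same probe to both, and let y₁, y₂, y₃ be the differences of the returned numbers. Define

$$T=\frac{|y_1y_2y_3|^{p/3}}{\rho\mu}.$$

**Theorem 3** *We have $\mathbb E T=\ell^p$ and $\mathbb E T^2\le C\ell^{2p}$, where $C=16\nu/\mu^2$.*

**Proof:** Let $F=\sum_{(i,j)\in W}|X_{ij}-Y_{ij}|^p$. Theorem 2 gives $\mathbb EF=\rho\ell^p$. Since $0\le F\le\ell^p$, we also have $\mathbb EF^2\le\rho\ell^{2p}$. Given W, property (1) shows that y₁, y₂, y₃ are independent copies of $F^{1/p}\xi$. Hence

$$\mathbb ET=\frac{\mu\,\mathbb EF}{\rho\mu}=\ell^p,\qquad \mathbb ET^2=\frac{\nu\,\mathbb EF^2}{\rho^2\mu^2}\le\frac{\nu}{\rho\mu^2}\,\ell^{2p}\le C\ell^{2p}.\qquad\square$$

**Repetition.** It remains to average and take a median.

**Definition 4** *Put g = ⌈16C/(pε)²⌉ and m = ⌈8 ln(2/δ)⌉. For each canonical size, draw m groups of g probes, all independent. The* sketch *of a matrix is the list of the k = 3gm numbers returned by the probes for its canonical size.*

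*Given the sketches of two c × d matrices, average T within each group and take the median of the m averages. The* estimate *$\hat\ell$ is this median raised to the power 1/p.*

The sketch is a linear function of the matrix, and k = O(log(1/δ)/ε²).

**Theorem 5** *With probability at least 1 − δ, we have $(1-\epsilon)\ell\le\hat\ell\le(1+\epsilon)\ell$.*

**Proof:** If ℓ = 0, every T is zero. Otherwise put η = pε/2. By Theorem 3 and Chebyshev's inequality, a group average differs from $\ell^p$ by more than $\eta\ell^p$ with probability at most C/(gη²) ≤ 1/4. By (2) with γ = 1/4, the median does so with probability at most $2e^{-m/8}\le\delta$. Now take p-th roots, using

$$(1-\epsilon)^p\le(1-\epsilon)^{p/2}\le1-\eta,\qquad (1+\epsilon)^p\ge1+p\ln(1+\epsilon)\ge1+\eta.\qquad\square$$

### 3.3. Computing Sketches

A probe fixes its height and width before any subtable is named. The subtable determines only where the window sits, so we can tabulate the probe at every position in advance. This gives the main theorem.

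**Theorem 6** *Fix 0 < p ≤ 2, and let Z be a real table with N = n × n entries. With k = O(log(1/δ)/ε²), we can compute O(log² N) sets of sketch values, one for each canonical size, in O(kN log³ N) operations. The sketch of any subtable can then be read off in O(k) operations. For any fixed pair of subtables X, Y of equal dimensions, a further O(k) operations on their sketches give an estimate $\hat\ell$ such that, with probability at least 1 − δ,*

$$(1-\epsilon)\|X-Y\|_p\le\hat\ell\le(1+\epsilon)\|X-Y\|_p.$$

**Proof:** There are O(log² N) canonical sizes, and each has k stable matrices. A matrix with u > n or v > n never fits and can be ignored. For each remaining matrix R, we draw its entries and store its dot product with every u × v block of Z. These dot products are coefficients of

$$\Big(\sum_{i,j}Z_{ij}\,x^iy^j\Big)\Big(\sum_{s,t}R_{st}\,x^{u-s}y^{v-t}\Big),$$

since the coefficient of $x^{i+u}y^{j+v}$ is $\sum_{s,t}R_{st}Z_{i+s,\,j+t}$. The product has degree less than 2n in each variable, so the Fast Fourier Transform computes it in O(N log N) operations. The total is O(kN log³ N).

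Given a subtable, we find its canonical size from a stored list of the next power of two for each of 1, …, n. Each entry of its sketch is then either zero or one stored number, located by the position of the chosen corner. The estimate takes O(k) operations using linear-time selection, and Theorem 5 gives its accuracy. □

Since 1 + ε < 4 + ε, this contains [3, Theorem 6].

## 4. The Original Sketches

Theorem 6 is now proved. This section treats the sketches of [3] themselves, so that the guarantees stated for them are also accounted for.

**The median estimator.** For a vector x, let $s(x)=(r_1\cdot x,\dots,r_k\cdot x)$, where the rᵢ are independent stable vectors. The following is [3, Theorem 2].

**Theorem 7** *For each p in (0, 2] there are constants B, K > 0 with the following property. If k ≥ K ln(2/δ)/ε², then for any fixed x and y, with probability at least 1 − δ,*

$$(1-\epsilon)\|x-y\|_p\le B\operatorname{median}_i|s_i(x)-s_i(y)|\le(1+\epsilon)\|x-y\|_p.$$

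**Proof:** By Fourier inversion, ξ has the bounded, continuous, even density

$$f(z)=\frac1\pi\int_0^\infty e^{-t^p}\cos(tz)\,dt,$$

and f(0) > 0. Let G(t) = Pr[|ξ| ≤ t], and choose M > 0 with G(M) = 1/2.

We claim that f(M) > 0. As G(M) < 1, some w > M has f(w) > 0. Put α = M/w and $\beta=(1-\alpha^p)^{1/p}$. By (1), ξ is distributed as αξ₁ + βξ₂ for independent copies ξ₁, ξ₂. Both variables have continuous densities, so these agree at M:

$$f(M)=\frac1\beta\int_{-\infty}^{\infty} f(z)\,f\Big(\frac{M-\alpha z}{\beta}\Big)\,dz.$$

The integrand is continuous and nonnegative, and equals f(w)f(0) > 0 at z = w. This proves the claim.

Thus G is nondecreasing with G′(M) > 0. The quotient (G(tM) − 1/2)/(t − 1) therefore extends to a positive continuous function on [0, 2], and so is at least some γ > 0 there. It follows that

$$G((1-\epsilon)M)\le\tfrac12-\gamma\epsilon,\qquad G((1+\epsilon)M)\ge\tfrac12+\gamma\epsilon.$$

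By (1), the numbers $|s_i(x)-s_i(y)|$ are independent copies of $\|x-y\|_p|\xi|$. Apply (2) with γε in place of γ, and take B = 1/M and K = 1/(2γ²). □

For p = 1, ξ is a standard Cauchy variable and B = 1, which gives [3, Theorem 1].

**Compound sketches.** In [3], a subtable is covered by four equal rectangles, one in each corner, and their independent sketches are added. Suppose that cell (i, j) lies in $m_{ij}$ of the rectangles, so that $1\le m_{ij}\le4$. By (1), the entries of the difference of two compound sketches are independent copies of λξ, where

$$\lambda=\Big(\sum_{i,j}m_{ij}\,|X_{ij}-Y_{ij}|^p\Big)^{1/p}.$$

By Theorem 7, the rescaled median is within a factor 1 ± ε of λ with probability at least 1 − δ. Since $\ell\le\lambda\le4^{1/p}\ell$, this proves [3, Theorem 5] for p ≥ 1.

Both bounds on λ are attained. Cover a 3 × 3 subtable by four 2 × 2 rectangles. A unit difference in a corner cell gives λ = 1, and a unit difference in the central cell gives $\lambda=4^{1/p}$, while ℓ = 1 in both cases. For p < 1 the ratio exceeds 4. So for small ε and δ, no choice of scaling constant gives the compound sketch the guarantee stated in [3, Theorem 5].

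## 5. Conclusion

The main theorem of [3] follows from one observation: a random corner window contains every cell with the same probability. Combined with Li's estimator, this replaces both the four-way composition of sketches and the analysis of the stable median. It also gives the factor 1 ± ε for every fixed p in (0, 2], within the original time bounds. Stable variables and the Fast Fourier Transform play the same roles as before. We have not optimized the constant in k or run experiments, and we make no claim about speed in practice.

## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1):137–147, 1999.

[2] J. M. Chambers, C. L. Mallows, and B. W. Stuck. A method for simulating stable random variables. *Journal of the American Statistical Association*, 71:340–344, 1976.

[3] G. Cormode, P. Indyk, N. Koudas, and S. Muthukrishnan. Fast mining of massive tabular data via approximate distance computations. In *Proceedings of ICDE*, pages 605–616, 2002.

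[4] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53(3):307–323, 2006. Preliminary version in FOCS 2000.

[5] P. Indyk, N. Koudas, and S. Muthukrishnan. Identifying representative trends in massive time series data sets using sketches. In *Proceedings of VLDB*, pages 363–372, 2000.

[6] D. M. Kane, J. Nelson, E. Porat, and D. P. Woodruff. Fast moment estimation in data streams in optimal space. In *Proceedings of STOC*, 2011.

[7] D. M. Kane, J. Nelson, and D. P. Woodruff. Revisiting norm estimation in data streams. arXiv:0811.3648, 2008.

[8] T. Kociumaka, J. Radoszewski, and T. Starikovskaya. Longest common substring with approximately k mismatches. arXiv:1712.08573, 2017.

[9] P. Li. Very sparse stable random projections, estimators and tail bounds for stable random projections. arXiv:cs/0611114, 2006.

[10] S. C. Port and R. A. Vitale. Positivity of stable densities. *Proceedings of the American Mathematical Society*, 102:1018–1023, 1988.

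[11] V. M. Zolotarev. *One-dimensional Stable Distributions*. American Mathematical Society, 1986.
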